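# Model-Agnostic Approximation of Steiner Forest Below Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Steiner Forest can be $(2+\varepsilon)$-approximated with polylogarithmically many calls to basic graph subroutines, and hence efficiently in distributed, parallel, and streaming models. Ratios below $2$ have recently been obtained by sequential algorithms. We show that both goals can be met at once. For an absolute constant $\delta>0$ and polynomially bounded edge costs, we give a randomized model-agnostic algorithm that computes a $(2-\delta)$-approximation with high probability. It takes

1. $\tilde O(\sqrt n+D+k)$ rounds in CONGEST with $k$ input components and hop diameter $D$, or $\tilde O(\sqrt n+D)$ rounds with symmetric connection requests;
2. $\tilde O(m)$ work and polylogarithmic depth in the PRAM model; and
3. polylogarithmically many passes and $\tilde O(n)$ memory in the Multi-Pass Streaming model.

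The proof rests on a structure theorem. Whenever the lower bound from moat growing is nearly tight, a constant fraction of it is carried by pairs and triples of terminals that shortest-path computations can find at a single distance scale. The constant $\delta$ is very small, and we do not optimize it.

## 1 Introduction

In the Steiner Forest problem (SF), we seek a cheapest edge set that connects given pairs of nodes. The moat-growing algorithm of Agrawal, Klein, and Ravi [1], generalized by Goemans and Williamson [7], achieves ratio $2$. Lenzen and Patt-Shamir [11] brought it to the CONGEST model. Coupette, Montaseri, and Lenzen [5] then made it *model-agnostic*. Their shell-decomposition algorithm has ratio $2+\varepsilon$ and consists of $O(\varepsilon^{-1}\log n)$ phases of standard subroutines. Its round complexity matches the existential lower bound [11] up to polylogarithmic factors. This leaves the approximation ratio as the main quantity to improve.

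### Beyond Factor Two

The ratio $2$ is the integrality gap of the relaxation behind moat growing, and it stood for three decades. Ahmadi et al. [2] broke it in 2025, and Gupta and Traub [8] simplified their approach and reached $1.994$.

These algorithms do not fit the model-agnostic framework. They choose improvements by local search or submodular maximization, where each choice changes the value of the others, across all distance scales. They also use shortest paths between many prescribed pairs, whereas we can afford only polylogarithmically many approximate single-source computations.

### Our Contributions in Brief

**Model-Agnostic Algorithm for SF.** We show that neither ingredient is needed to get below $2$.

**Theorem 1 (Model-Agnostic Complexity of Beating Factor Two).** *There are an absolute constant $\delta>0$ and a randomized algorithm that, for every SF instance with polynomially bounded positive integer edge costs, returns a $(2-\delta)$-approximation with high probability. Up to bookkeeping, its complexity is*
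$$\tilde O(\mathrm{aSSSP}+\mathrm{MST}+\mathrm{FA}+\mathrm{DS}).$$
*The four terms are the complexities of approximate Set-Source Shortest Paths with constant accuracy, Minimum Spanning Tree, Forest Aggregation, and Demand Sketching (Section 2).*

**Three Models of Computation.** Known implementations of these subroutines give the following.

**Corollary 2.** *Under the assumptions of Theorem 1, SF can be $(2-\delta)$-approximated with high probability within the bounds of Table 1.*

| Model | Input | Complexity | Ratio in [5] | Our ratio |
|---|---|---|---|---|
| CONGEST | SF–IC | $\tilde O(\min\{T^{PA}n^{o(1)},\sqrt n+D\}+k)$ rounds | $2+\varepsilon$ | $2-\delta$ |
| CONGEST | SF–SCR | $\tilde O(\min\{T^{PA}n^{o(1)},\sqrt n+D\})$ rounds | $2+\varepsilon$ | $2-\delta$ |
| PRAM | SF–IC | $\tilde O(m)$ work, $\tilde O(1)$ depth | $2+\varepsilon$ | $2-\delta$ |
| Streaming | SF–IC | $\tilde O(1)$ passes, $\tilde O(n)$ memory | $2+\varepsilon$ | $2-\delta$ |

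*Table 1: Our results. $T^{PA}$ is the round complexity of Partwise Aggregation.*

Our algorithm is Monte Carlo, and it covers Steiner Forest (including Steiner Tree) rather than all the Constrained Forest Problems of [5]. It does not improve the best sequential ratio.

**Structure.** Section 2 fixes definitions, Section 3 outlines the argument, and Section 4 lists open questions. The Appendix contains all proofs.

## 2 Preliminaries

**Basic Notation.** The graph $G=(V,E)$ is connected and has $n$ nodes, $m$ edges, hop diameter $D$, and costs $c$. The notation $\tilde O$ hides polylogarithmic factors.

**Steiner Forest.** A *demand* is a pair of nodes to be connected. In SF–SCR, both endpoints know the demand. In SF–IC, nodes carry the labels of $k$ disjoint input components, and we take as demands a star on each component.

Let $\operatorname{sep}(S)$ be the set of demands with exactly one endpoint in $S$. We call $S$ *separating* if $\operatorname{sep}(S)\neq\emptyset$. We fix an optimal forest $F^*$ of cost $\mathrm{OPT}$. A *demand path* is the path in $F^*$ between the endpoints of a demand. Every edge of $F^*$ lies on one.

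**Subroutines.**

1. *aSSSP.* Given nonnegative costs, connected node sets to contract, and sources, compute a forest rooted at the sources. Its root distances $\tilde d(v)$ must be at most $1+\varepsilon$ times the distances to the source set.
2. *MST.* Compute a minimum spanning forest.
3. *Forest Aggregation (FA).* Aggregate $\tilde O(1)$-bit values over the trees, subtrees, or root paths of a forest.
4. *Demand Sketching (DS).* Given a function from demands to $\tilde O(1)$-bit strings, described by $\tilde O(1)$ bits, tell each node the XOR over its demands.

Bookkeeping means that adjacent nodes exchange $\tilde O(1)$ bits and that nodes aggregate over their incident edges.

In the XOR of the sketches over a set $S$, internal demands cancel. Standard linear sketches [3] therefore let us, with high probability, fingerprint $\operatorname{sep}(S)$, test whether it is empty, and otherwise extract one of its demands.

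**Constants.** We use constants $\eta\gg\xi\gg\varepsilon>0$, each sufficiently small given the previous ones. The notation $O(\cdot)$ hides absolute constants. The notations $O_\eta(\cdot)$ and $\Omega_\eta(\cdot)$ hide constants that depend on $\eta$ **but not on $\xi$ or $\varepsilon$**.

## 3 Technical Overview

We grow moats once, in phases as in [5], and let each moat grow for a factor $1+\xi$ longer than necessary. We give each separating moat a *leader*, one of its unsatisfied terminals. The total lifetime $Y$ of the leaders is a lower bound on $\mathrm{OPT}$. From this run, we derive two solutions and return the cheaper one.

**Triples.** Joining three moats of radius $t$ through a common center costs about $3t$, instead of $4t$. We search for such triples in the *reduced costs* of a somewhat earlier phase, and add their edges to the forest construction at that phase. The moats remain unchanged, so the savings from well-separated scales add up. At each scale, $O(\log n)$ rounds of random proposals find a good collection of triples.

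**Pairs.** Suppose two leaders lead moats that separate the same demands most of the time. We buy a path between them, contract it, and run a $(2+O(\varepsilon))$-approximation on the remaining instance. We only look at pairs whose Voronoi cells are adjacent. This suffices, because a third cell between a close pair reveals a triple.

**Structure of Optimal Solutions.** If $\mathrm{OPT}$ is close to $Y$, then $F^*$ essentially decomposes into one path per leader. Such a path typically ends near the path of another leader, at a point reached by the moats at about the same time. Two such meetings at comparable times yield a triple. An isolated mutual meeting yields a pair.

Longer growth and the contraction of such *autarkic* pairs are ideas of Ahmadi et al. [2]. Our accounting for contractions follows Gupta and Traub [8], and the use of triples goes back to Zelikovsky [14]. Our contributions are the single-scale structure theorem (Lemma 8) and the parallel procedures that exploit it.

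## 4 Discussion

Factor two is not a barrier for Steiner Forest in any of the three models. We leave three questions open.

**(Q1)** How close can a model-agnostic algorithm get to the best sequential ratio?

**(Q2)** Can the algorithm be derandomized for SF–IC?

**(Q3)** Does Theorem 1 extend to Point-to-Point Connection? Lemma 4 relies on each demand having a fixed partner.

---

# Appendix

## A Model-Agnostic Algorithm

### A.1 Growing the Moats

Let $1/\varepsilon$ be an integer, and multiply all costs by $\varepsilon^{-3}$. Set
$$t_0=0,\quad t_1=\varepsilon^{-2},\quad t_{i+1}=t_i+\lfloor\varepsilon t_i\rfloor,\quad r_i=t_i-t_{i-1},\quad R_i=(1+\varepsilon)r_i .$$
We maintain a partition $\mathcal M_i$ of $V$ into *moats*, and reduced costs $c_i$. We start from singletons and $c_0=c$. A moat of $\mathcal M_i$ is *growing* if it is separating, or if it contains a separating moat of some $\mathcal M_j$ with $t_j\le t_i<(1+\xi)t_j$. While some moat is growing, we execute the next phase $i$.

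1. Contract the moats of $\mathcal M_{i-1}$, and run aSSSP under $c_{i-1}$ from the growing ones. A node is *reached* if $\tilde d(v)\le R_i$. Put $\pi(v)=\max\{0,R_i-\tilde d(v)\}$.
2. The *tree edges* are the parent edges of reached nodes. A *merge edge* $uv$ joins reached nodes of different trees and has $c_{i-1}(uv)\le\pi(u)+\pi(v)$.
3. Unite moats along tree and merge edges to obtain $\mathcal M_i$. Set $c_i=0$ inside moats, and $c_i(uv)=\max\{0,c_{i-1}(uv)-\pi(u)-\pi(v)\}$ elsewhere.

We view each edge as an interval. At time $t_i$, phase $i$ *removes* either all that remains of $uv$, or lengths $\pi(u)$ and $\pi(v)$ from its two ends. For a real time $s$, let $d_s$ be the distance given by the lengths remaining at time $s$.

**Shells.** Let $M\in\mathcal M_i$ be growing, with $i\ge1$, and let $0\le\rho<r_i$. The *shell* of $M$ with *time* $t_{i-1}+\rho$ consists of the nodes of $M$ within exact $c_{i-1}$-distance $\rho$ of the sources of phase $i$.

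This shell is a union of moats of $\mathcal M_{i-1}$, and it includes all growing ones inside $M$. Hence it separates exactly $\operatorname{sep}(M)$. The shells form a laminar family. We measure sets of shells by integrating over time.

**Lemma 1 (Shells).**

1. *(Packing.) The shells of phase $i$ that cut an edge $uv$ have measure at most $c_{i-1}(uv)$. Those among them that contain $u$ have measure at most $\pi(u)$.*
2. *(Separation.) If $u$ and $v$ lie in distinct growing moats in each of $\mathcal M_0,\dots,\mathcal M_i$, then $d_s(u,v)\ge2(t_i-s)$.*
3. *(Covering.) If the moat of $u$ is a source of phase $i$, then this phase removes the first $r_i$ units of what remains of any path starting at $u$.*

*Proof.* Let $d(v)$ be the exact distance to the sources, and let $\psi(v)=\max\{0,r_i-d(v)\}$. Then $\psi(v)\le\pi(v)$, which gives the second packing claim.

If $u$ and $v$ end up in the same moat, or one of them is not reached, the shells cutting $uv$ have measure at most $|\psi(u)-\psi(v)|\le c_{i-1}(uv)$. Otherwise, $uv$ is not a merge edge, and the measure is at most $\pi(u)+\pi(v)<c_{i-1}(uv)$. This proves (1).

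By (1), each phase removes from an edge at least the measure of its shells that cut the edge. In (2), every $u$–$v$ path is cut by two shells at each time before $t_i$, and the claim follows.

For (3), a node at remaining path distance $\ell\le r_i$ from $u$ has $\pi\ge r_i-\ell$. ∎

By Covering, there are $O(\varepsilon^{-1}\log n)$ phases. By Packing, we can assign to each shell a *point* on each edge that it cuts, within the part removed in its phase, injectively and preserving measure. On $uv$, the shells containing $u$ come first, in order of time starting from $u$. The shells containing $v$ are placed symmetrically.

**Leaders.** We process $\mathcal M_i$ for decreasing $i\ge1$. Each separating moat that contains no leader yet picks a demand that it separates, and appoints the endpoint that it contains as a *leader*. We call this demand the leader's *own*. Every separating moat now has exactly one leader.

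The *lifetime* $\lambda_a$ of a leader $a$ is the time $t_i$ of its appointment. Thus $a$ leads its moat in $\mathcal M_1,\dots,\mathcal M_i$, and it has one shell for each time below $\lambda_a$. No moats merge before time $\varepsilon^{-3}/3$, so $\lambda_a\ge\varepsilon^{-3}/4$. The *mass* of a set of leaders is the sum of their lifetimes.

The separating shells have measure $Y=\sum_a\lambda_a$. Let $X=X_0+X_1$ be the measure of the other shells, where $X_0$ counts those not crossed by $F^*$. Each non-separating shell contains a leader $a$ such that its time lies in $[\lambda_a,(1+\xi)\lambda_a]$. Hence $X\le\xi Y$.

A shell is *thin* if exactly one edge of $F^*$ crosses it. Thin shells are separating, since that edge lies on a demand path. Let $N$ be the measure of the separating shells that are not thin, and put $\Delta=\mathrm{OPT}-Y$. Packing gives
$$N+2X_1\le\Delta. \tag{1}$$

**Building a Forest.** Suppose we are given additional edge sets $H_i$. For $i=1,2,\dots$, list the tree edges of phase $i$ by increasing $\tilde d$ of the child, then its merge edges, and then $H_i$. Scan the list, and keep each edge that closes no cycle. Finally, delete all edges that no demand needs. The resulting forest $F$ is feasible, because the list connects every final moat.

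Let $g_i$ be the number of growing moats of $\mathcal M_i$. Unite the moats of $\mathcal M_i$ along $H_1,\dots,H_i$, and let $\hat g_i$ count the resulting parts that contain a growing moat.

**Lemma 2 (Cost).**
$$c(F)\le 2(Y+X)+O(\varepsilon)\mathrm{OPT}+\sum_i c_i(H_i)-2\sum_i r_i\,(g_{i-1}-\hat g_{i-1}).$$

*Proof.* Write the cost of an edge as the sum of its reductions up to the phase $j$ in which it is first listed, plus $c_j(e)$. The last term vanishes unless $e\in H_j$.

Fix a phase $i$ and $\rho\in[0,R_i)$. Contract the prefix of the list that ends with the tree edges of phase $i$ whose child has $\tilde d\le\rho$. The remaining edges of $F$ form a forest on the resulting parts. Every leaf of this forest is separating, so it contains a growing moat of $\mathcal M_{i-1}$.

At most $\hat g_{i-1}$ parts contain such a moat, so their degrees sum to at most $2\hat g_{i-1}$. These parts include all nodes with $\tilde d\le\rho$. Integrating over $\rho$ shows that the reductions charged to phase $i$ total at most $2R_i\hat g_{i-1}$.

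Finally, $Y+X=\sum_{i\ge1}r_ig_i$, and $R_i\le(1+\varepsilon)^3r_{i-1}$ for $i\ge2$. Also $R_1g_0=O(\varepsilon)\mathrm{OPT}$, since every terminal has an edge in $F^*$. ∎

In particular, running the procedure with $\xi=0$ and no additional edges gives a $(2+O(\varepsilon))$-approximation.

**Levels.** A *level* is a power of $1+\eta$ that is at least $\varepsilon^{-3}/1000$. The level of a leader $a$ is the level $t$ with $t\le\lambda_a<(1+\eta)t$. We *sample* every $L$-th level, starting from a uniformly random offset, where $L$ is minimal with $(1+\eta)^L\ge10^6$.

### A.2 Buying Triples

**Definition (Triple).** Let $t$ be a level and $\sigma=10^{-4}t$. Distinct leaders $(a,b,z)$ form a *triple of level $t$* if there are levels $\tau\le\tau'$ in $[t/30,30t]$ and a point $p$ of $G$ such that $\lambda_a\ge\tau$, $\lambda_b\ge\tau'$, $\lambda_z\ge\tau'$, and
$$d_\sigma(a,p)\le\tau+\sigma,\qquad d_\sigma(b,p)\le\tau+\sigma,\qquad d_\sigma(z,p)\le2\tau'-\tau+\sigma .$$

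For the analysis, fix for each $t$ a maximal family of level-$t$ triples whose sets $\{a,b\}$ are pairwise disjoint. The members of these sets are *used at $t$*. Let $T_t$ be the size of the family, and put $W_3=\sum_t t\,T_t$.

At each sampled level $t$, the algorithm guesses $(\tau,\tau')$ uniformly and gives each leader a random color from $\{1,2,3\}$. Let $A$ contain the leaders of color $1$ with lifetime at least $\tau$. Let $B$ and $Z$ contain those of colors $2$ and $3$, respectively, with lifetime at least $\tau'$. All costs and distances below are those at time $\sigma$.

Run aSSSP from $B$ and from $Z$. A *candidate* of $b\in B$ is a pair $(u,v)$ such that $u$ lies in the tree of $b$, the node $v$ equals $u$ or is adjacent to it, and
$$\tilde d_B(u)+\mathrm{cost}(uv)+\tilde d_Z(v)\le2\tau'+3\sigma .$$
It represents a walk from $b$ through $v$ to $Z$. Repeat the following $O(\log n)$ times.

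1. Run aSSSP from $A$. Permanently discard the candidates with $\tilde d_A(v)>1.1\tau$.
2. Each unfinished $b$ picks one of its remaining candidates $(u,v)$ uniformly at random, if there is one, and *proposes* $v$.
3. Run aSSSP from the proposed nodes. Each $a\in A$ with $\tilde d(a)\le1.3\tau$ buys its root path and leaves $A$.
4. For each proposed node that received a path, one of its proposers buys its walk and is *finished*.

The bought edges form $H_j$, where $j$ is the last phase with $t_j\le\sigma$. Let $F_3$ be the forest built from these sets.

**Lemma 3 (Triples).** $\;\mathbb E\,c(F_3)\le(2+O(\varepsilon))\mathrm{OPT}-\Delta+2X_0-\Omega_\eta(W_3)$.

*Proof.* Fix a sampled level, and note that $\sigma\le0.003\tau$.

*Savings.* Suppose $\alpha$ leaders leave $A$ and $\beta\le\alpha$ leaders finish. Each of them is linked to one leader of a higher color, so the links form a forest.

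Until their lifetimes end, leaders lie in distinct growing moats. Hence the last sum in Lemma 2 saves at least $2(\tau-\sigma)\alpha+2(\tau'-\sigma)\beta$. The bought edges cost at most $1.3\tau\alpha+(2\tau'+3\sigma)\beta$. The net saving is at least $0.6\tau\alpha\ge t\alpha/50$. Different sampled levels save in disjoint ranges of phases, so their savings add up.

*Termination.* Fix an unfinished $b$ and the proposals of all other leaders. Call a candidate $(u,v)$ of $b$ *doomed* if every $a\in A$ within distance $1.1\tau$ of $v$ is within distance $1.2\tau$ of one of those proposals. All such $a$ leave $A$, so doomed candidates are discarded in the next round.

If $b$ picks a candidate that is not doomed, then it is the only proposer of $v$, and some $a$ attaches to $v$. Thus, with probability at least $1/2$, the leader $b$ finishes or loses half of its candidates. With high probability, no unfinished leader has a candidate at the end.

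*Triples give candidates.* Consider a triple $(a,b,z)$ with the guessed $\tau,\tau'$ and with colors $1,2,3$. We first find a node $w$ with
$$d_\sigma(b,w)+d_\sigma(w,z)\le2\tau'+2\sigma,\qquad d_\sigma(a,w)\le\tau+3\sigma,\qquad d_\sigma(b,w)\le\tau'+3\sigma .$$
If $p$ is a node, take $w=p$. Otherwise, $p$ lies inside an edge, and there are two cases.

- The shortest routes from $p$ to $b$ and $z$ leave through the same endpoint. Take this endpoint as $w$. Separation of $b$ and $z$ gives $d_\sigma(p,w)\le2\sigma$.
- They leave through different endpoints. Take the endpoint used by the route to $a$. If the route to $z$ uses it too, Separation of $a$ and $z$ gives $d_\sigma(p,w)\le\tau'-\tau+2\sigma$.

In both cases, the three bounds follow.

On a shortest path from $b$ to $w$, let $v$ be the first node outside the tree of $b$, or let $v=w$ if there is none. If $v$ lies in the tree of $b'\ne b$, then
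$$(1+\varepsilon)\,d_\sigma(b,v)\ge d_\sigma(b',v)\ge2(\tau'-\sigma)-d_\sigma(b,v).$$
So $d_\sigma(b,v)\ge\tau'-2\sigma$, and hence $d_\sigma(v,w)\le5\sigma$. In either case, $v$ yields a candidate of $b$ with $d_\sigma(a,v)\le\tau+8\sigma$. This candidate is not discarded while $a\in A$. Thus $a$ leaves $A$ or $b$ finishes.

Each triple of the fixed family has its level sampled, its parameters guessed, and its colors right with probability $\Omega_\eta(1)$. The sets $\{a,b\}$ are disjoint and $\beta\le\alpha$, so the expected saving is $\Omega_\eta(W_3)$. Finally, (1) gives $2(Y+X)\le2\,\mathrm{OPT}-\Delta+2X_0$. ∎

### A.3 Buying Pairs

A leader $a$ with $\lambda_a\ge t$ is *$t$-stable* with demand set $\mathcal D$ if its moat separates exactly $\mathcal D$ in phases that end by time $t$ and have total duration at least $0.8t$. Two $t$-stable leaders with the same $\mathcal D$ form a *pair of level $t$*. Three leaders cannot share $\mathcal D$, since in some phase three disjoint moats would separate the same demand.

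At each sampled level $t$, run aSSSP under the original costs from all leaders with lifetime at least $t$. A pair is *detected* if an edge between its two trees completes a connecting path of cost at most $2.2t$. Buy one such path for each detected pair. Then contract all bought paths, and add a $(2+O(\varepsilon))$-approximation for the remaining instance. Call the result $F_2$.

Let $W_2$ be the sum of $t$ over all levels $t$ and all pairs of level $t$ that are detected for every valid aSSSP output.

**Lemma 4 (Pairs).** $\;\mathbb E\,c(F_2)\le(2+O(\varepsilon))\mathrm{OPT}+2\Delta-\Omega_\eta(W_2)$.

*Proof.* Consider a detected pair $(a,b)$ with set $\mathcal D$. In some phase, both of its moats separate exactly $\mathcal D$. So every demand of $\mathcal D$ has an *$a$-end* and a *$b$-end*. The own demands of $a$ and $b$ belong to $\mathcal D$.

The sets $\mathcal D$ of different detected pairs are disjoint. By Covering, all demands of $\mathcal D$ are satisfied by time $3t$, which settles the case of different sampled levels. At one level, the moat of an endpoint of a shared demand would separate each of two different sets for a duration of $0.8t$ before time $t$. This is impossible.

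Let $E_{ab}$ consist of the edges of $F^*$ that cross a thin shell of $a$ or $b$ separating exactly $\mathcal D$. Each such edge is used by exactly the demands in $\mathcal D$. It has all $a$-ends on one side and all $b$-ends on the other.

Delete all sets $E_{ab}$ from $F^*$. If $E_{ab}\ne\emptyset$, then the path in $F^*$ between two $a$-ends avoids $E_{ab}$. It also lies within the union of two demand paths of $\mathcal D$, so it avoids the edges deleted for other pairs. The same holds for $b$-ends. Hence the remaining forest is feasible once the bought paths are contracted.

Let $S$ be the sum of $t$ over the detected pairs. By Packing and (1), the deleted edges cost at least $1.6S-\Delta$. Therefore
$$c(F_2)\le2.2S+(2+O(\varepsilon))(\mathrm{OPT}-1.6S+\Delta)\le(2+O(\varepsilon))\mathrm{OPT}+2\Delta-S .$$
Since $\mathbb E\,S\ge W_2/L$, the lemma follows. ∎

## B Structure of Optimal Solutions

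We now show that $\Delta+W_2+W_3$ is large. At level $t$, rounding times to phase boundaries causes errors of $O(\varepsilon t)$, which we absorb into $O(\eta t)$.

### B.1 Legs

A leader *owns* the points of $F^*$ assigned to its thin shells. The *height* of such a point is the time of its shell. The point splits its tree of $F^*$ into two sides, and the shell contains the nodes of exactly one side. By (1), the unowned part of $F^*$ has length $\mathrm{OPT}-(Y-N)\le2\Delta$.

The points owned by $a$ lie on its own demand path, in order of height. The *leg* of $a$ is the part of this path from $a$ to the supremum of these points, which we call its *tip*.

**Lemma 5.** *Legs of different leaders intersect at most in a tip.*

*Proof.* Take thin shells $S$ of $a$ and $S'$ of $b\neq a$, where $S$ is not later than $S'$. We show that the legs are disjoint up to the points of these shells.

If $S$ and $S'$ are disjoint, this follows from the order of the points on each edge. Otherwise, $S\subseteq S'$. Then $b\notin S$, because $b$ leads another moat at the time of $S$. The other endpoint of the own demand of $b$ lies outside $S'$. Only one edge of $F^*$ crosses $S$, so the demand path of $b$ avoids both $S$ and that edge. ∎

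Fix a level $t$. The *defect* of a leader at $t$ is the sum of two quantities:

- the measure of its non-thin shells with times in $[\eta t,50t]$;
- the length of the unowned points on its leg that are removed during this interval.

Let $\beta_t$ be the same sum, taken over all separating shells and all of $F^*$. Then $\sum_t\beta_t=O_\eta(\Delta)$.

A leader is *tidy at $t$* if its defect is at most $\eta t$. By Lemma 5, at most $\beta_t/(\eta t)$ leaders are untidy. Unless stated otherwise, lengths at level $t$ are those remaining at time $\eta t$. For a tidy leader $b$, the following hold up to height $40t$:

- An owned point of height $h$ lies at length $h\pm O(\eta t)$ along the leg.
- Every $h\in[\eta t,\lambda_b]$ is within $O(\eta t)$ of an owned height, provided $b$ owns a point.

A point is *clean at $t$* if it is removed during $(\eta t,40t]$ and has an owner that is tidy and unused at $t$. Let $U_t$ be the set of the other points of $F^*$ that are removed during this interval. Its length satisfies
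$$|U_t|\le\beta_t+40t\Big(\frac{\beta_t}{\eta t}+2T_t\Big)=O_\eta(\beta_t+t\,T_t). \tag{2}$$

Now let $a$ have level $t$. A *branch* of $a$ is a path in $F^*$ of length $\eta t$ that starts on the leg of $a$, at or beyond an owned point of height at least $t/25$, and otherwise avoids this leg.

We call $a$ *calm* if it is tidy and unused at $t$ and each of its branches contains a clean point. Otherwise, $a$ is *exceptional*. We call $a$ *sealed* if it lies in a shell of time at most $3\lambda_a$ that $F^*$ does not cross.

**Lemma 6.** *The exceptional leaders have mass $O_\eta(\Delta+W_3)/\xi$. The sealed exceptional leaders have mass $O_\eta(\Delta+W_3)$.*

*Proof.* Leaders that are untidy or used at their own level have mass $O_\eta(\Delta+W_3)$. For every other exceptional leader $a$ of level $t$, fix a branch without clean points.

A point lies on at most two of these branches. Otherwise, three leaders would be within distance $t+O(\eta t)$ of it. They would form a triple of unused leaders with $\tau=\tau'=t$, contradicting maximality.

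The leg of $a$ is removed by time $\lambda_a$, and the moat of $a$ keeps growing until time $(1+\xi)\lambda_a$. By Covering, a length of at least $\xi t$ of its branch lies in $U_t$. So there are at most $2|U_t|/(\xi t)$ such leaders.

If $a$ is sealed, its entire tree of $F^*$ is removed by time $4t$, and its entire branch lies in $U_t$. So at most $2|U_t|/(\eta t)$ of these leaders are sealed. Now multiply by $2t$, apply (2), and sum over $t$. ∎

### B.2 Meetings

**Lemma 7.** *Let $a$ be calm and of level $t$. Follow a demand path, in either direction, from a point owned by $a$. Let $h$ be the height of the last point owned by $a$ on the way (a supremum or infimum), and suppose $h\ge t/20$. Then the path leaves the leg along a branch, and every clean point on this branch has height $h\pm O(\eta t)$.*

*Proof.* Let $u$ be the endpoint that we are approaching. There is a thin shell $S$ of $a$, with time $h'\in[h-O(\eta t),h]$, that does not contain $u$. If we move away from $a$, take a shell whose point we pass. If we move toward $a$, use tidiness to take a shell whose point we do not reach.

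The demand is separated by $S$ or by a later shell. Hence $a$ and $u$ lie in distinct separating moats up to and including the phase of $S$. By Separation, $d_{\eta t}(a,u)\ge2h-O(\eta t)$. The path leaves the leg within length $h+O(\eta t)$ of $a$, so it continues for long enough to contain a branch.

Let $x$ be a clean point on this branch, with owner $b$ and height $h_x$.

*Upper bound.* If we moved toward $a$, then $x$ lies inside a thin shell of $a$ with time $h+O(\eta t)$, so it is removed by then. If we moved away from $a$, then the moat of $a$ contains the other endpoint of the demand. The shell of $x$ separates this demand, so the moat of $a$ keeps growing until time $h_x$. As $x$ is within length $h+O(\eta t)$ of $a$, Covering gives $h_x\le h+O(\eta t)$.

*Lower bound.* Suppose $h_x<h'$. The shell of $x$ does not contain $a$, which leads another moat at that time. So it contains $u$, and $b$ shares its moat with $u$ from then on. Thus $a$ and $b$ lie in distinct growing moats up to and including the phase of $S$. Separation and tidiness give
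$$2h-O(\eta t)\le d_{\eta t}(a,b)\le h+h_x+O(\eta t).\qquad∎$$

In this situation, we say that $a$ *meets* $b$ at height $h$. Note that $b$ is tidy and unused at the level of $a$. By following its own demand path, every calm $a$ meets some leader $\mu(a)$ at height $\lambda_a\pm O(\eta t)$.

Two meetings that involve the same leader yield a triple. Let $b$ be tidy at $t$. Suppose it takes part, in either role, in a meeting with $a$ at height $h$ and in one with $z\ne a$ at height $h'\ge h-O(\eta t)$. Suppose also that $h,h'\in[t/25,25t]$ and that both meetings occur at levels at most $25t$.

Choose levels $\tau\le\tau'$ that lie $O(\eta t)$ below $h$ and $h'$, and below the heights of the points involved. Let $p$ be the point of $b$ in the first meeting. With $\sigma=10^{-4}t\ge25\eta t$, we get
$$d_\sigma(a,p),\ d_\sigma(b,p)\le h+O(\eta t),\qquad d_\sigma(z,p)\le h'+(h'-h)+O(\eta t).$$
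For small $\eta$, this makes $(a,b,z)$ a triple of level $t$. By maximality, $a$ or $b$ is used at $t$. We obtain three facts.

- **(M1)** A calm leader $a$ meets no leader other than $\mu(a)$. Otherwise, meeting $z$ would give the triple $(z,a,\mu(a))$.
- **(M2)** If $a\neq a'$ are calm, $\mu(a)=\mu(a')$, and $\lambda_a\le\lambda_{a'}$, then $\lambda_{a'}>20\lambda_a$. Otherwise, $(a,\mu(a),a')$ would be a triple.
- **(M3)** If $a$ and $b=\mu(a)$ are calm and $\mu(b)\ne a$, then $\lambda_b>20\lambda_a$. Otherwise, $(a,b,\mu(b))$ would be a triple.

In each case, the triple has the level of $a$, and its first two members are unused at that level.

### B.3 The Structure Theorem

**Lemma 8 (Structure).** *With $W=\Delta+W_2+W_3$, we have*
$$Y=O_\eta(W)/\xi\qquad\text{and}\qquad X_0=\xi\cdot O_\eta(W).$$

*Proof.* Call calm leaders $a,b$ a *couple* if $\mu(a)=b$ and $\mu(b)=a$. Let $C$ be the mass of the leaders in couples.

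*Step 1: Reduction to couples.* By (M2), the calm leaders that $\mu$ maps to a given $b$ have mass at most $2\lambda_b$. If $b$ is calm, then by (M2) and (M3), those not in a couple with $b$ have mass at most $\lambda_b/19$. Lemma 6 gives
$$Y\le O_\eta(W)/\xi+Y/19+C .$$

Let $\mathcal Z$ be the set of leaders $a$ that lie in an uncrossed shell of time at most $(1+\xi)\lambda_a$. Then $X_0$ is at most $\xi$ times the mass of $\mathcal Z$, and all members of $\mathcal Z$ are sealed.

For calm $a\in\mathcal Z$, the leader $b=\mu(a)$ lies in the same tree of $F^*$, and hence in the same uncrossed shell. So $\lambda_a/2\le\lambda_b\le2\lambda_a$, and $b$ is sealed. By (M3), either $b$ is exceptional or $a,b$ form a couple. The second part of Lemma 6 now gives
$$X_0\le\xi\,(O_\eta(W)+C).$$

It remains to show $C=O_\eta(\Delta+W_2)$. Consider a couple with $\lambda_a\le\lambda_b$, and let its level $t$ be that of $a$. Then $\lambda_b=t+O(\eta t)$. Each of the two leaders reaches the other's leg by leaving its own tip. So their path in $F^*$ consists of the two legs and a *middle* between the tips. The middle has length at most $\eta t$. By (M1), its interior contains no clean point.

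*Step 2: Couples are pairs.* Take a demand path through a point owned by $a$ or $b$ at height at least $t/10$. By Lemma 7 and (M1), it can leave either leg above height $t/10$ only through the middle. Hence it passes all points of both legs that are owned at such heights.

All the corresponding thin shells therefore separate the same demands. By tidiness, $a$ and $b$ are $t$-stable with the same demand set.

*Step 3: Most couples are close in the original costs.* A thin shell whose point is interior to the middle contains $a$ or $b$, but it has another leader. So its time is at least $t$. These points have not been removed at time $\eta t$, and thus have total length at most $\eta t$.

Call the couple *long* if the unowned points on its path have original length more than $\eta t$. Every other couple satisfies
$$d_0(a,b)\le2t+O(\eta t). \tag{3}$$

We claim that each point is interior to $O_\eta(1)$ middles. Two couples $(a,b)$ and $(a',b')$ of the same level cannot share such a point, since $(a,a',b)$ would be a triple of unused leaders.

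Now suppose that $(a',b')$ has level $t'>100t$ and shares such a point with $(a,b)$. Walk from the tip of $a$ to the shared point, and continue along the $a'$–$b'$ path, away from that tip. The initial length $\eta t$ of this walk is a branch of $a$. Its part in the middle of $(a,b)$ contains no clean point.

On the rest of the branch, all owned heights are at least $t'/2>40t$. This holds in the middle of $(a',b')$ by the observation above, and on their legs by tidiness at $t'$. So the branch contains no clean point, although $a$ is calm. This contradiction proves the claim.

By the claim and Lemma 5, long couples have mass $O_\eta(\Delta)$.

*Step 4: Close couples are detected.* Assume (3), and take a shortest $a$–$b$ path in the original costs. Suppose one of its nodes $v$ lies in the aSSSP tree of a third leader $z$ with $\lambda_z\ge t$. Then
$$d_0(z,v)\le(1+\varepsilon)\min\{d_0(a,v),d_0(b,v)\}.$$
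Separation gives $d_0(a,z)\ge2t$ and $d_0(b,z)\ge2t$. Hence $d_0(a,v)$ and $d_0(b,v)$ are both at least $2t/(2+\varepsilon)$. By (3), all three leaders are then within distance $t+O(\eta t)$ of $v$. So $(a,b,z)$ is a triple of level $t$ with $a$ and $b$ unused, a contradiction.

Thus the path stays in the trees of $a$ and $b$. One of its edges joins these trees and completes a path of cost at most $(1+\varepsilon)d_0(a,b)\le2.2t$. The couple is therefore counted in $W_2$, and $C\le3W_2+O_\eta(\Delta)$. ∎

**Proof of Theorem 1.** Condition on the moats and leaders. Lemmas 3 and 4 give
$$\mathbb E\min\{c(F_3),c(F_2)\}\le\tfrac45\,\mathbb E\,c(F_3)+\tfrac15\,\mathbb E\,c(F_2)\le(2+O(\varepsilon))\mathrm{OPT}+\tfrac85X_0-\Omega_\eta(W).$$
By Lemma 8, we can choose $\xi$ so small that the $X_0$ term cancels at most half of the last term. The same lemma gives $\mathrm{OPT}=Y+\Delta=O_\eta(W)/\xi$. For sufficiently small $\varepsilon$, the expectation is therefore at most $(2-2\delta)\mathrm{OPT}$, for an absolute constant $\delta>0$.

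By Markov's inequality, one run has cost at most $(2-\delta)\mathrm{OPT}$ with probability at least $\delta/2$. We return the best of $O(\log n)$ runs. Subroutine failures have inverse-polynomial probability and are covered by a union bound.

A run has $O(\log n)$ phases and levels, and it uses the subroutines as follows.

- A phase needs aSSSP, MST to span the new moats, and DS with FA to test which moats are separating.
- Appointing leaders needs one sketch per phase. Stability is decided from fingerprints of the sets $\operatorname{sep}(M)$, using one fresh hash function for all phases.
- Triples need $O(\log n)$ calls to aSSSP and FA per level. A leader picks a uniform candidate by taking the minimum of random keys over its tree.
- Pairs need one call to aSSSP per level, after which adjacent trees compare fingerprints.
- Scanning the edge list is an MST computation. An edge is deleted if the sketch of the subtree below it is empty.

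This amounts to polylogarithmically many calls in total. ∎

## C Distributed, Parallel, and Streaming Algorithms

**Proof of Corollary 2.** We use the implementations of aSSSP and MST that are employed in [5], where zero costs are handled by scaling.

To contract a moat, we give its internal edges cost zero. We keep only the parent edge of its node with the smallest root distance, breaking ties by depth, and then recompute root distances with FA. This increases no distance.

*CONGEST.* For constant $\varepsilon$, aSSSP takes $\tilde O(\min\{T^{PA}n^{o(1)},\sqrt n+D\})$ rounds [13]. MST and FA reduce to polylogarithmically many Partwise Aggregations [6, 13], each of which can be done in $\tilde O(\sqrt n+D)$ rounds.

For DS, we first broadcast the hash seed. In SF–SCR, each node then computes its sketch locally. In SF–IC, the center of each star is the node of its component with the smallest identifier. We announce the centers and collect their sketches by pipelining over a breadth-first-search tree, in $\tilde O(D+k)$ rounds.

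*PRAM.* aSSSP takes $\tilde O(m)$ work and $\tilde O(1)$ depth [13]. The same bounds hold for MST, for FA by tree contraction, and for DS by sorting.

*Multi-Pass Streaming.* aSSSP takes $\tilde O(1)$ passes and $\tilde O(n)$ memory [4], and MST takes one pass. We store all labels and forests, as well as the values $\pi(v)$ and the moat identifiers of every phase. This takes $\tilde O(n)$ memory, and it determines the reduced costs of an edge when the edge arrives.

Candidates are also recognized on arrival. Discarding a candidate $(u,v)$ depends only on $v$, so one flag per node suffices. FA and DS run in memory. ∎

## D Further Related Work

Assigning lifetimes to terminals is familiar from timed moat growing [10]. The halving argument in Lemma 3 is in the spirit of randomized parallel matching [9]. Recent preprints obtain ratios below $2$ for Steiner Forest by rounding the bidirected cut relaxation [15, 16]; our algorithm solves no linear program. Mahabadi and Tarnawski [12] estimate the cost of a metric Steiner forest within a logarithmic factor in sublinear time, without constructing a solution.
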